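\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PLS}{\mathtt{PLS}}
\newcommand{\NP}{\mathtt{NP}}
\newcommand{\spin}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}

\title{On the Hardness of Discrete Preference Games\\ on Non-Additive Products of Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ishizuka and Kamiyama showed that a pure Nash equilibrium of a discrete preference game on a $1$-product of metric spaces can be assembled from equilibria on the factors. This paper asks whether another norm can replace the $1$-norm. Fix a rational parameter $1/2<\alpha<1$ and any normalized monotone norm on $\R^k$ that can be approximated in polynomial time and is not the $1$-norm.
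First, we prove that finding a pure Nash equilibrium on a product of $k$ paths under this norm, with edge lengths given in binary, is $\PLS$-hard. This holds even if the players' network is unweighted and has bounded degree, and all paths but one have at most two points. In particular, the problem is $\PLS$-complete on the $\infty$-product of a two-point space and a path, and $\PLS$-hard for points on two parallel lines in the Euclidean plane.
Second, under the same restrictions, we construct games and initial profiles from which the best response dynamics takes exponentially many steps in every order of play.
\end{abstract}

\section{Introduction}\label{SecIntro}
A {\it discrete preference game}, due to Chierichetti et al.\ \cite{CKO18}, models players who want to stay close both to their own opinions and to the choices of their friends. Such a game $\mathcal{G}=(G,\mathcal{M},(\beta_i),\alpha)$ is specified by an unweighted graph $G=(V,E)$ on the players, a finite metric space $\mathcal{M}=(L,d)$ of strategies, preferred strategies $\beta_i\in L$, and a parameter $0\le\alpha<1$. In a profile $x\in L^V$, player $i$ pays
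\[
 c_i(x)=\alpha\, d(x_i,\beta_i)+(1-\alpha)\sum_{j\in N(i)}d(x_i,x_j),
\]
where $N(i)$ is her neighborhood in $G$. The profile is a {\it pure Nash equilibrium} if nobody can pay less by changing only her own strategy.

An equilibrium always exists, but the complexity of finding one depends on $\mathcal{M}$. Lolakapuri et al.\ \cite{LBNPD19} proved that the problem is $\PLS$-complete for general metrics. They also gave polynomial-time algorithms for trees and for $1$-products of paths, in which the distance is the sum of the distances in the factors. Ishizuka and Kamiyama \cite[Section 4.3]{IK22} then asked when a game on a product can be solved one factor at a time. They proved that this works for every $1$-product, so that a $1$-product of tractable spaces is tractable. They also gave an example of an $\infty$-product on which their potential function argument fails.

That example concerns one method and gives no lower bound. It leaves two questions:
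\begin{itemize}
 \item Can the $\infty$-product of tractable metric spaces be intractable?
 \item Does any norm other than the $1$-norm preserve tractability, at least for very simple factors?
\end{itemize}
We answer both questions for all efficiently computable monotone norms. Unless all of $\PLS$ is solvable in polynomial time, the product theorem of \cite{IK22} extends to none of them.

\subsection{Our Results}
\paragraph{Hardness for non-additive products}
Let the distances in $k$ factors be combined by a fixed norm that is monotone, gives length one to the coordinate vectors, and can be approximated in polynomial time. Theorem \ref{ThmMain} states that if this norm is not the $1$-norm, then finding an equilibrium on a product of $k$ paths is $\PLS$-hard for every fixed rational $1/2<\alpha<1$. The network is unweighted and has bounded degree. Only one path is long, with edge lengths given in binary, and the others have at most two points.

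The theorem covers the $\infty$-norm, the Euclidean norm, and the $p$-norm for every rational $p>1$, however close to $1$. It also covers norms that agree with the $1$-norm on every coordinate plane, such as the sum of the two largest absolute values on $\R^3$. For two factors we obtain a dichotomy in which the small factor is arbitrary: the product of a path with any fixed rational metric space on at least two points is tractable under the $1$-norm and $\PLS$-hard under all the other norms above (Corollary \ref{CorDichotomy}).

\paragraph{Best response dynamics}
Our reduction also simulates improving sequences. This gives an unconditional lower bound for the same class of games. There are games with $O(n)$ players and $O(n)$ strategies in which every run of the best response dynamics from a certain profile takes $\Omega(3^n)$ steps.

\paragraph{Idea of the proof}
Consider the ladder $\{0,1\}\times\Q$. Suppose that one player chooses between the two ends of a rung, and a neighbor chooses between two consecutive points of a rail. Under the $1$-norm these choices do not interact. Under any other norm they do, and the sign of the interaction depends on whether the rail points lie above or below the rung. A rail player halfway between two rungs therefore behaves like the midpoint of a subdivided \textsc{Max-Cut} edge. Subdivision creates ties, and hence equilibria that do not correspond to locally optimal cuts. We remove them with a weak control network, placed at a distance where the norm bends.

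\subsection{Related Works}
The closest lower bounds are those of Lolakapuri et al.\ \cite{LBNPD19}. For unweighted networks, their reduction writes the weights of a \textsc{Max-Cut} instance directly into the distance matrix. Their other reduction uses a metric on twelve points, but it needs weighted edges. Neither is available in our setting, where the edges are unweighted and all distances are determined by a list of numbers on a line. To our knowledge, no $\PLS$-hardness result has been published for these games on products of paths.

We borrow two ideas. The use of pendant players to confine a player to two strategies comes from \cite{LBNPD19}. The use of a light subnetwork that reads some vertices and steers other, indifferent vertices comes from work on local \textsc{Max-Cut} by Sch\"affer and Yannakakis \cite{SY91}, Monien and Tscheuschner \cite{MT10}, and Els\"asser and Tscheuschner \cite{ET11}. Our exponential lower bound simulates the instances of Michel and Scott \cite{MS24}.

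For a fixed metric and weighted edges, finding a {\it global} minimum of the potential is the minimum $0$-extension problem. Karzanov \cite{Kar04} and Hirai \cite{Hir16} determined when it is $\NP$-hard and when it is solvable in polynomial time. Their classification gives no lower bound for finding a local minimum. Aziz et al.\ \cite{ACLNW25} proved $\PLS$-completeness for a different game on an interval, in which players have ideal distances to each other.

\section{Preliminaries}
\paragraph{Basic Notations}
Let $[n]=\{1,\dots,n\}$. Rational numbers are written in binary. A {\it path metric} is a finite subset of $\Q$ with the distance $|y-y'|$.

A {\it product norm} is a norm $\|\cdot\|$ on $\R^k$ such that every coordinate vector has norm one, and $\|\xi\|\le\|\xi'\|$ whenever $|\xi_t|\le|\xi'_t|$ for all $t\in[k]$. It satisfies $\|\xi\|_\infty\le\|\xi\|\le\|\xi\|_1$. The {\it product} of metric spaces $(L_1,d_1),\dots,(L_k,d_k)$ under this norm is the set $L_1\times\dots\times L_k$ with the metric
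\[
 d(x,x')=\big\|\big(d_1(x_1,x'_1),\dots,d_k(x_k,x'_k)\big)\big\|.
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ give the $1$-product and the $\infty$-product of \cite{IK22}. For $1<p<\infty$, that paper uses the $p$-th power of the $p$-norm, which is again a sum over the factors. We use the norm itself.

A product norm is {\it computable} if, given $\xi\in\Q^k$ and a rational $\tau>0$, one can approximate $\|\xi\|$ within $\tau$ in polynomial time. We often solve an equation $\varphi(t)=0$ up to an error $\tau$ by {\it bisection}. Here $\varphi$ has a bounded Lipschitz constant, can be approximated in polynomial time, and has $0$ between its values at the two ends of a given interval. An evaluation within $\tau/4$ either certifies that $|\varphi(t)|\le\tau$ or reveals the sign of $\varphi(t)$, so bisection takes polynomial time.

\paragraph{Potential Games and Local Search}
In a step of the {\it best response dynamics}, one player who is not playing a best response switches to one. The function
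\[
 \Phi(x)=\alpha\sum_{i\in V}d(x_i,\beta_i)+(1-\alpha)\sum_{\{i,j\}\in E}d(x_i,x_j)
\]
is an exact potential \cite{CKO18}, so every run ends at a pure Nash equilibrium. If distances are rational and exactly computable in polynomial time, then finding an equilibrium belongs to the class $\PLS$ \cite{JPY88}. A search problem is {\it $\PLS$-hard} if every problem in $\PLS$ reduces to it by polynomial-time maps on instances and solutions.

\paragraph{Spin Systems}
A {\it spin system} is a simple graph without isolated vertices whose edges have nonzero rational weights $J_{ij}$. Its vertices are called {\it spins}. A {\it state} $\sigma$ assigns $\pm1$ to every spin, and the {\it field} at $i$ is $h_i(\sigma)=\sum_{j\in N(i)}J_{ij}\sigma_j$. A spin $i$ is {\it unstable} if $\sigma_ih_i(\sigma)<0$, and changing its sign is then an {\it improving flip}. A state is {\it stable} if it has no unstable spin. The system is {\it tie-free} if $h_i(\sigma)\ne0$ for all $i$ and $\sigma$. The locally optimal cuts of a graph with weights $X_e$ are the stable states for $J_e=-X_e$.

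\begin{lemma}[\cite{ET11,MS24}]\label{LemBase}
The following hold for tie-free spin systems of maximum degree at most five.
\begin{enumerate}
 \item[(i)] Finding a stable state is $\PLS$-hard.
 \item[(ii)] For every $n$, there is such a system with $O(n)$ spins and $O(n)$-bit weights, and a state from which every sequence of improving flips to a stable state has length $\Omega(3^n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Only tie-freeness needs checking. By \cite[Theorem 2]{ET11}, finding a locally optimal cut is $\PLS$-complete for positive integer weights $X_1,\dots,X_m$ and maximum degree five. Delete isolated vertices and replace $X_j$ by $2^mX_j+2^{j-1}$. Each field is multiplied by $2^m$ and then changed by a nonzero integer of absolute value less than $2^m$. Thus the new system is tie-free, and its stable states are stable for the old weights.

For (ii), take the graphs of \cite[Theorem 2.1]{MS24}. They have $8n+4$ vertices, maximum degree four, and a cut from which the unique maximal improving sequence has length $\Omega(3^n)$. Up to a common factor, the absolute weights at any vertex of these graphs are
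\[
 (1),\ (2,1),\ (8,7),\ (7,5,1),\ (5,3,1),\ (3,1,1),\ (w,w,1),\ (8,8,8,7),\ \text{or}\ (w,1,1,1)
\]
with $w\ge7$. None of these lists has a vanishing signed sum.
\end{proof}

\section{Discrete Preference Games on Non-Additive Products}\label{SecProducts}
Our main result is the following.

\begin{theorem}\label{ThmMain}
Fix a computable product norm on $\R^k$ other than $\|\cdot\|_1$ and a rational $1/2<\alpha<1$. There is a constant $\Delta$ for which the following hold. Consider the discrete preference games with parameter $\alpha$ on unweighted networks of maximum degree at most $\Delta$, whose strategy space is a product of $k$ path metrics under this norm, with at most two points in every path but one.
\begin{enumerate}
 \item[(i)] Finding a pure Nash equilibrium of such a game is $\PLS$-hard.
 \item[(ii)] For every $n$, there is such a game with $O(n)$ players, $O(n)$ strategies, and size polynomial in $n$, and a profile from which every run of the best response dynamics takes $\Omega(3^n)$ steps.
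\end{enumerate}
\end{theorem}

This section develops the geometric tools. Section \ref{SecSubdivision} shows how to subdivide a spin system, and Section \ref{SecReduction} combines the two to prove the theorem. Constants may depend on the norm and on $\alpha$.

\subsection{Properties of Non-Additive Products}
Choose an inclusion-minimal set of coordinates on whose span the norm differs from $\|\cdot\|_1$. It has $r+1$ elements for some $r\ge1$. We take all other factors to be single points. Hence we may assume that $k=r+1$, and that $\|\xi\|=\|\xi\|_1$ whenever $\xi$ has a zero coordinate.

Our strategies are points $(a,y)\in\{0,1\}^r\times\Q$. We say that $(a,y)$ lies on the {\it line} $a$ at {\it height} $y$. Let $\bar a$ be the bitwise complement of $a$, and put
\[
 f(t)=r+t-\|(1,\dots,1,t)\|\qquad(t\ge0).
\]
By the minimal choice of coordinates,
\begin{equation}\label{EqMetric}
 d\big((a,y),(a',y')\big)=\|a-a'\|_1+|y-y'|-
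 \begin{cases} f(|y-y'|)&\text{if }a'=\bar a,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
For $0\le t<t'$, we write $f[t,t']=(f(t')-f(t))/(t'-t)$ and call it a {\it slope}. We need two facts: $f$ is almost linear near zero, and it bends somewhere else.

\begin{lemma}\label{LemSlope}
The function $f$ is concave, $f(0)=0$, and $0\le f\le r$. There are rational constants $g,\rho\in(0,1/2]$ such that every slope lies in $[0,\min\{1,3g\}]$, and every slope within $[0,3\rho]$ is at least $2g$.
\end{lemma}
\begin{proof}
Norms are convex, so $f$ is concave. Monotonicity gives $\max\{r,t\}\le\|(1,\dots,1,t)\|\le r+t$, that is, $0\le f(t)\le\min\{t,r\}$. It follows that $f(0)=0$ and that all slopes lie in $[0,1]$.

Suppose that $f(1)=0$. Then every $\xi\in[0,1]^k$ satisfies
\[
 k=\|\mathbf 1\|\le\|\xi\|+\|\mathbf 1-\xi\|\le\|\xi\|+k-\|\xi\|_1,
\]
so the norm is $\|\cdot\|_1$, a contradiction. Thus $f(1)>0$, and the right derivative $f'(0)$ lies in $(0,1]$. Choose a rational $g$ with $2g<f'(0)\le3g$. The right derivative of a continuous concave function is right-continuous, so any sufficiently small $\rho$ works.
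\end{proof}

\begin{lemma}\label{LemBend}
Given a rational $\eta_0>0$, we can compute in polynomial time rationals $\eta\in(0,\eta_0]$, $t_0\ge2\rho+\eta$, and $\mu\in(0,1]$ such that
\[
 f[t_0-\eta,t_0]-f[t_0,t_0+\eta]\ge\mu.
\]
\end{lemma}
\begin{proof}
Let $D(t,\eta)=2f(t)-f(t-\eta)-f(t+\eta)$. Since $f$ is bounded and $f(3\rho)>f(2\rho)$, it is not affine on $[2\rho,\infty)$. By concavity, there are rational constants $T,C>0$ with $D(2\rho+T,T)\ge C$. We have
\[
 D(t,2\eta)=D(t-\eta,\eta)+2D(t,\eta)+D(t+\eta,\eta).
\]
Suppose that $D(t,2\eta)\ge C'$. One of the three values of $D$ on the right is at least $C'/4$. By evaluating them within $C'/16$, we find $t'\in\{t-\eta,t,t+\eta\}$ with $D(t',\eta)\ge C'/8$. Note that $[t'-\eta,t'+\eta]\subseteq[t-2\eta,t+2\eta]$.

After $j$ such steps we have $\eta=2^{-j}T$ and a point $t_0\ge2\rho+\eta$ with $D(t_0,\eta)\ge8^{-j}C$. We stop as soon as $\eta\le\eta_0$ and put $\mu=8^{-j}C/\eta$. The difference of the two slopes is $D(t_0,\eta)/\eta\ge\mu$, and it is at most $1$ by Lemma \ref{LemSlope}.
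\end{proof}

\subsection{Players with Two Strategies}
For an ordered pair $P=(P^-,P^+)$ of points, define the {\it bias} of a point $x$ and the {\it coupling} with another pair $Q$ by
\[
 b_P(x)=d(x,P^-)-d(x,P^+),\qquad \kappa(P,Q)=\tfrac12\big(b_P(Q^+)-b_P(Q^-)\big).
\]
Expanding the definition shows that $\kappa(P,Q)=\kappa(Q,P)$. The {\it length} of $P$ is $d(P^-,P^+)$, and $|b_P(x)|$ never exceeds it.

For $0\le j\le r$, let $a_j\in\{0,1\}^r$ consist of $j$ ones followed by $r-j$ zeros. Thus $a_r=\bar a_0$. We use only two kinds of pairs.
\begin{itemize}
 \item The {\it segment} on the line $a$ with {\it range} $[y,y']$, where $y<y'$, is $((a,y),(a,y'))$. Its length is $y'-y$.
 \item The {\it rung} of {\it type} $j\in[r]$ at height $y$ is $((\bar a_j,y),(\bar a_{j-1},y))$. Its length is $1$.
\end{itemize}
Their biases follow from Eq.\ (\ref{EqMetric}). If $P$ is a rung of type $j$ and the heights of $x$ and $P$ differ by $t$, then
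\begin{equation}\label{EqRungBias}
 b_P(x)=f(t)-1\ \text{ for $x$ on $a_{j-1}$},\qquad b_P(x)=1-f(t)\ \text{ for $x$ on $a_j$}.
\end{equation}
If $P$ is a segment of length $\ell$ on $a$, and $x$ lies on $\bar a$ at vertical distance $t\ge0$ above or below its range, then
\begin{equation}\label{EqSegmentBias}
 b_P(x)=\pm\,\ell\,\big(1-f[t,t+\ell]\big),
\end{equation}
with the plus sign when $x$ is above.

\begin{lemma}\label{LemCoupling}
Let $Q$ be a segment of length $\ell$.
\begin{enumerate}
 \item[(i)] Let $P$ be a rung of type $j$, and let $Q$ lie on $a_{j-1}$ or $a_j$, at vertical distance $t\ge0$ above or below $P$. Then $\kappa(P,Q)=\pm\frac\ell2f[t,t+\ell]$. The sign is plus exactly when $Q$ is on $a_{j-1}$ and above $P$, or on $a_j$ and below $P$. If $t+\ell\le3\rho$, then $g\ell\le|\kappa(P,Q)|\le\frac32g\ell$.
 \item[(ii)] Let $P$ be a segment of length $\ell'$ on $a_0$, and let $Q$ lie on $a_r$, at vertical distance $t\ge0$ above the range of $P$. Then $\kappa(P,Q)=\frac\ell2\big(f[t,t+\ell]-f[t+\ell',t+\ell'+\ell]\big)$.
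\end{enumerate}
\end{lemma}
\begin{proof}
Substitute the two points of $Q$ into Eq.\ (\ref{EqRungBias}) for (i), and into Eq.\ (\ref{EqSegmentBias}) for (ii). The bounds in (i) follow from Lemma \ref{LemSlope}.
\end{proof}

\begin{definition}[Layout]
A {\it layout} consists of a graph $\Gamma$, a rational $t_0\ge2\rho$, and a segment or rung $P_i$ for each vertex $i$, such that
\begin{enumerate}
 \item[(A)] each pair has both heights in the {\it lower window} $[0,\rho]$, or both in the {\it upper window} $[t_0,t_0+\rho]$; and
 \item[(B)] no height of any pair lies in the interior of the range of a segment of the layout.
\end{enumerate}
Different vertices may receive the same pair.
\end{definition}

We turn a layout into a game by attaching pendant players, called {\it anchors}, to the vertices of $\Gamma$. A profile is {\it regular} if every anchor plays her preferred strategy and every vertex $i$ of $\Gamma$ plays $P_i^{\sigma_i}$ for some sign $\sigma_i$. We identify a regular profile with $\sigma$.

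\begin{lemma}\label{LemGame}
Fix a constant $\Delta_0$. Given a layout of maximum degree at most $\Delta_0$ and a rational $\tau>0$, we can construct in polynomial time a game on $L=\{0,1\}^r\times Y$, where $Y\subset\Q$ and $|Y|\le3|V(\Gamma)|$. Its network is $\Gamma$ with a bounded number of anchors attached to each vertex. Moreover, there are reals $\theta_i\in[-\tau,\tau]$ such that the forces
\[
 H_i(\sigma)=\theta_i+\sum_{j\in N_\Gamma(i)}\kappa(P_i,P_j)\,\sigma_j
\]
have the following properties.
\begin{enumerate}
 \item[(i)] Every pure Nash equilibrium is regular and satisfies $\sigma_iH_i(\sigma)\ge0$ for all $i\in V(\Gamma)$.
 \item[(ii)] Every best response step from a regular profile leads to a regular profile, and it flips one sign $\sigma_i$ with $\sigma_iH_i(\sigma)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\hat\alpha=\alpha/(1-\alpha)$, $K=\lceil3/(g\rho)\rceil$, $B=K+\Delta_0+\lceil\hat\alpha\rceil$, and $W=2B+1$. Fix a vertex $i$, write $P=P_i$, and let $\ell$ be the length of $P$. We set $\beta_i=P^+$ and
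\[
 \Theta=\hat\alpha\ell+\sum_{j\in N_\Gamma(i)}\tfrac12\big(b_P(P_j^-)+b_P(P_j^+)\big).
\]
Then $|\Theta|\le(\hat\alpha+\Delta_0)\ell$.

We first choose anchors that cancel $\Theta$. Take the line $\bar a$ if $P$ is a segment on $a$, and the line $a_{j-1}$ if $P$ is a rung of type $j$. For $t\in[\rho,r/g]$, let $A(t)$ be the point of this line at vertical distance $t$ below $P$ if $P$ is in the lower window, and above $P$ otherwise. Its height is at most $0$ or at least $t_0+\rho$, so it is not interior to any range. We claim that
\[
 |b_P(A(\rho))-b_P(A(r/g))|\ge g\rho\ell.
\]
For a segment, this follows from Eq.\ (\ref{EqSegmentBias}), because $f[\rho,\rho+\ell]\ge2g$ and $f[r/g,r/g+\ell]\le f[0,r/g]\le g$. For a rung, it follows from Eq.\ (\ref{EqRungBias}), because $f(r/g)-f(\rho)\ge f(2\rho)-f(\rho)\ge2g\rho$.

Hence the values of $\Theta+Kb_P(A(t))$ at the two ends differ by at least $3\ell$. Approximate their mean within $\ell$ and round it to a multiple $-m\ell$ of $\ell$. This multiple lies between the two values, so $|m|\le B$. Bisection now finds a rational $t$ for which
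\[
 \theta_i:=\Theta+Kb_P(A(t))+m\ell
\]
has absolute value at most $\tau$. We attach to $i$ exactly $K$ anchors preferring $A(t)$, $W$ anchors preferring $P^-$, and $W+m$ anchors preferring $P^+$. Let $Y$ be the set of the heights of these three points, over all $i$.

Next we determine the best responses. An anchor who moves from $x$ to her preferred strategy $\beta$ saves at least $(2\alpha-1)d(x,\beta)$, so $\beta$ is always her unique best response. Suppose that the anchors of $i$ play their preferred strategies. The cost to $i$ of a strategy $x$, divided by $1-\alpha$, has the form
\[
 W\big(d(x,P^-)+d(x,P^+)\big)+R(x),
\]
where $R$ is $2B$-Lipschitz whatever the other players do. The points of $P$ differ in one factor, and by (B) they are consecutive in that factor. Since $\|\cdot\|\ge\|\cdot\|_\infty$, this gives
\begin{equation}\label{EqFar}
 \max\{d(x,P^-),d(x,P^+)\}\ge\ell\qquad\text{for all }x\in L.
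\end{equation}
If $p$ is a point of $P$ nearest to $x$, then moving from $x$ to $p$ lowers the displayed cost by at least $(W-2B)d(x,p)$. Thus every best response of $i$ lies in $P$.

Finally, in a regular profile, the cost of $P^-$ minus the cost of $P^+$, divided by $1-\alpha$, is
\[
 \hat\alpha\ell+Kb_P(A(t))+m\ell+\sum_{j\in N_\Gamma(i)}b_P(P_j^{\sigma_j})=H_i(\sigma).
\]
Both (i) and (ii) follow.
\end{proof}

\section{Subdivisions of Spin Systems}\label{SecSubdivision}
Let $\spin$ be a tie-free spin system on $[n]$ of maximum degree at most five. Scale its weights so that $\sum_e|J_e|\le1/4$, and let $1/\gamma$ be a common denominator of the weights. Then
\begin{equation}\label{EqGap}
 \gamma\le|J_e|\le1/4\quad\text{and}\quad\gamma\le|h_i(\sigma)|\le1/4\qquad\text{for all }e,\ i,\ \sigma.
\end{equation}

We define a spin system $\spin^*$ with fields $h_i^*$. Each edge $e=\{u,v\}$ with $u<v$ is replaced by two paths from $u$ to $v$:
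\begin{itemize}
 \item a path $\Pi_{e,-}$ with two edges, each of absolute weight $w_{e,-}=1$; and
 \item a path $\Pi_{e,+}$ with four edges, each of absolute weight $w_{e,+}=1+J_e$.
\end{itemize}
The spins of $\spin$ are called {\it original}, and the new spins are called {\it inner}. The middle spin of $\Pi_{e,+}$ is a {\it joint}, and all other inner spins are {\it links}. Number the joints $n+1,\dots,n'$. Each link has two neighbors $i<j$ in $[n']$; its edge to $i$ is positive and its edge to $j$ is negative. Consequently, for $s\in\{\pm1\}$, the product of the signs along $\Pi_{e,s}$ is $s$, and
\begin{equation}\label{EqCancel}
 \sum_{s=\pm1}s\,w_{e,s}=J_e.
\end{equation}

For a spin $z$ of $\Pi_{e,s}$, let $\pi_z$ be the product of the signs from $u$ to $z$ along this path. If $z$ is inner, define the linear form
\[
 \lambda_z(\sigma)=\pi_z\big(\sigma_u+s\sigma_v+h_u(\sigma)\big)=\sum_{i\in[n]}\lambda_{z,i}\,\sigma_i.
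\]
Here $h_u$ is the field in $\spin$, so $\lambda_z$ depends only on original spins. It has at most six nonzero coefficients. By (\ref{EqGap}), their absolute values lie in $[\gamma,5/4]$, and $|\lambda_z(\sigma)|\ge\gamma$ for all $\sigma$.

The next lemma says that $\lambda_z$ is the correct rule for breaking a tie at $z$.

\begin{lemma}\label{LemStable}
Suppose that a state $\sigma$ of $\spin^*$ satisfies
\begin{enumerate}
 \item[(a)] $\sigma_ih_i^*(\sigma)>-\gamma$ for every spin $i$; and
 \item[(b)] $\sigma_z=\sgn\lambda_z(\sigma)$ for every inner spin $z$ with $h_z^*(\sigma)=0$.
\end{enumerate}
Then its restriction to $[n]$ is stable for $\spin$.
\end{lemma}
\begin{proof}
Consider a path $\Pi_{e,s}$ from $u$ to $v$, and call $\pi_z\sigma_z$ the {\it value} of its spin $z$. The two ends have values $\sigma_u$ and $s\sigma_v$. Let
\[
 \phi=\sgn\big(\sigma_u+s\sigma_v+h_u(\sigma)\big).
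\]
This is the majority of $\sigma_u$, $s\sigma_v$, and $\sgn h_u(\sigma)$, so at least one end has value $\phi$. If both neighbors of an inner spin have value $\phi$, then it has value $\phi$ by (a). If exactly one has value $\phi$, then its field is zero, and it has value $\phi$ by (b). By induction from an end of value $\phi$, all inner spins have value $\phi$. Hence the path contributes $w_{e,s}\phi$ to $h_u^*$ and $s\,w_{e,s}\phi$ to $h_v^*$.

Assume that some original spin is unstable in $\spin$, and let $i$ be the smallest one. There are two cases for an edge $e=\{u,v\}$ at $i$, where $u<v$.
\begin{itemize}
 \item If $i=u$, then $\sgn h_u(\sigma)=-\sigma_u$, so $\phi=s\sigma_v$ on $\Pi_{e,s}$. By (\ref{EqCancel}), the two paths together contribute $J_e\sigma_v$ to $h_i^*$.
 \item If $i=v$, then $u$ is not unstable, so $\sgn h_u(\sigma)=\sigma_u$ and $\phi=\sigma_u$ on both paths. By (\ref{EqCancel}), they contribute $J_e\sigma_u$ to $h_i^*$.
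\end{itemize}
Thus $\sigma_ih_i^*(\sigma)=\sigma_ih_i(\sigma)\le-\gamma$, which contradicts (a).
\end{proof}

An edge $\{i,j\}$ of $\spin^*$ is {\it violated} if $\sigma_i\sigma_j$ differs from the sign of its weight. A state is {\it proper} if every path $\Pi_{e,s}$ has at most one violated edge. Every state of $\spin$ extends to a proper state, by setting $\sigma_z=\pi_z\sigma_u$ at each inner spin.

\begin{lemma}\label{LemProper}
Let $\sigma$ be proper, and let $\sigma_ih_i^*(\sigma)<\gamma$. Then flipping $i$ gives a proper state. If $i$ is original, then this flip is improving for $\spin$.
\end{lemma}
\begin{proof}
If $i$ is an inner spin of $\Pi_{e,s}$, then $\sigma_ih_i^*(\sigma)\in\{0,2w_{e,s}\}$. It must be $0$, and the flip only moves the violated edge along the path.

Let $i$ be original, and let $e=\{u,v\}$ be an edge at $i$. Put $s=\sigma_u\sigma_v$. By parity, $\Pi_{e,s}$ has no violated edge and $\Pi_{e,-s}$ has exactly one. If that edge is incident to $i$, then the two paths contribute $w_{e,s}-w_{e,-s}=J_e\sigma_u\sigma_v$ to $\sigma_ih_i^*(\sigma)$. Otherwise they contribute $2w_{e,-s}\ge3/2$ more. Since $\sigma_ih_i(\sigma)\ge-1/4$ and $\sigma_ih_i^*(\sigma)<1/4$, the first case holds for every $e$ at $i$.

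Hence $\sigma_ih_i(\sigma)=\sigma_ih_i^*(\sigma)<\gamma$, and this number is negative by (\ref{EqGap}). The flip repairs the violated edge of $\Pi_{e,-s}$ and violates one edge of $\Pi_{e,s}$, so the state remains proper.
\end{proof}

\section{Reduction from Spin Systems to Discrete Preference Games}\label{SecReduction}
We now construct a layout whose couplings reproduce $\spin^*$ and enforce the rules $\lambda_z$.

\subsection{Construction of the Layout}
\paragraph{The graph}
We obtain $\Gamma$ from the graph of $\spin^*$ by hanging a {\it control tree} of new vertices below each inner spin $z$. Put $q=r$ and $\chi=(-1)^{r-1}$ if $z$ is a link. Put $q=1$ and $\chi=-1$ if $z$ is a joint. The tree is defined from the top.
\begin{itemize}
 \item The spin $z$ has one child, a {\it driver} of level $q$. We call it the {\it top driver}.
 \item A driver of level $j$ has two children, both {\it gates} of level $j$.
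 \item A gate of level $j\ge2$ has one child, a driver of level $j-1$.
 \item A gate of level $1$ has one child for each $v\in[n]$ with $\lambda_{z,v}\ne0$, called a {\it term} for $v$.
 \item A term for $v$ has two children, called {\it copies}. Each copy has one child, called a {\it probe}. Each of these probes is also joined to the original spin $v$.
\end{itemize}
The gates of level $1$ will evaluate $\lambda_z$, and the higher levels will carry the result to a line from which it can act on $z$. Each tree has bounded size, and each original spin occurs in a bounded number of forms $\lambda_z$. Thus $\Gamma$ has $O(n)$ vertices, and its maximum degree is at most a constant $\Delta_0\ge2$.

\paragraph{The parameters}
For $i\in[n']$, let $p_i=2(n')^2i+i^2$. A sum $p_i+p_j$ determines $i+j$ and $i^2+j^2$, so the sums with $i\le j$ are distinct. Put
\[
 M=2p_{n'}+|V(\Gamma)|,\qquad \nu=\frac{\rho}{3M+3},\qquad \omega=\frac{g\nu}{4}.
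\]
Apply Lemma \ref{LemBend} with $\eta_0=\gamma\omega/(2\Delta_0)$ to obtain $\eta$, $t_0$, and $\mu$. Then put
\[
 \varepsilon=\frac{g\mu\eta}{8},\qquad \zeta_j=\frac{\varepsilon\gamma}{2^{j}}\quad(j\in[r]),\qquad \tau=\frac{g\mu\zeta_r}{10}.
\]
All these numbers have polynomial bit length, and $\tau\le\zeta_j\le\varepsilon\le\eta\le\nu/64$. For $j\in[3M+2]$, the {\it lower site} $j$ is the height $j\nu$, and the {\it upper site} $j$ is the height $t_0+j\nu$.

\paragraph{The pairs in the lower window}
\begin{enumerate}
 \item An original spin or joint $i\in[n']$ is a rung of type $1$ at the lower site $2p_i$.
 \item A link of $\Pi_{e,s}$ with neighbors $i<j$ is a segment on $a_0$ centered at the lower site $p_i+p_j$. It lies exactly halfway between the two rungs. By Lemma \ref{LemCoupling}(i), its couplings with $i$ and $j$ are $\kappa$ and $-\kappa$ for some $\kappa>0$. For length $\nu/8$ we have $\kappa\le3\omega/4$, and for length $\nu/2$ we have $\kappa\ge2\omega$. By bisection, we choose a length in $[\nu/8,\nu/2]$ with $|\kappa-\omega w_{e,s}|\le\tau$.
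 \item Every probe is the segment on $a_0$ of length $2\eta$ centered at the lower site $M+1$.
\end{enumerate}

\paragraph{The pairs in the upper window}
Call the upper sites $M+2,\dots,2M+1$ {\it low}, and the upper sites $2M+3,\dots,3M+2$ {\it high}.
\begin{enumerate}
\setcounter{enumi}{3}
 \item Every copy is the rung of type $1$ at the upper site $M+1$.
 \item Every gate of level $j$ is the rung of type $j$ at the upper site $2M+2$.
 \item A term for $v$ in the tree of $z$ is a segment on $a_0$ whose range starts at a site of its own. This site is low if $\chi\lambda_{z,v}>0$, and high otherwise. By Lemma \ref{LemCoupling}(i) and bisection, we choose its length $\ell$ with
 \[
  \tfrac23\,\varepsilon|\lambda_{z,v}|\le g\ell\le\varepsilon|\lambda_{z,v}|
 \]
 so that the absolute value of its coupling with its parent is within $\tau$ of $\varepsilon|\lambda_{z,v}|$. Note that $\ell\le\eta$.
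 \item A driver of level $j$ is a segment on $a_j$ of length $\zeta_j$. If it is not a top driver, its range starts at a high site of its own. If it is the top driver of $z$, and the site of $z$ has height $y$, then its range is $[y+t_0-\eta-\zeta_q,\ y+t_0-\eta]$.
\end{enumerate}

There are enough low and high sites because $M\ge|V(\Gamma)|$. Assign each top driver to the upper site at height $y+t_0$; its index is at most $M$. Now every pair lies within $\nu/4$ of its site, and each used site carries either a single rung height or a single range. Hence (A) and (B) hold.

Let $\mathcal{G}$ be the game given by Lemma \ref{LemGame} for this layout and $\tau$. The whole construction takes polynomial time.

\subsection{Properties of the Constructed Game}
\begin{lemma}\label{LemError}
In every regular profile, every spin $i$ of $\spin^*$ satisfies $|H_i(\sigma)-\omega h_i^*(\sigma)|<\gamma\omega$.
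\end{lemma}
\begin{proof}
On an edge of $\spin^*$, the coupling is within $\tau\le\eta$ of $\omega$ times the weight. Any other edge at $i$ leads to a probe or a top driver. These are segments of length at most $2\eta$, and all slopes lie in $[0,1]$. By Lemma \ref{LemCoupling}, the coupling on such an edge has absolute value at most $\eta$. Including $\theta_i$, the total error is at most $(\Delta_0+1)\eta<\gamma\omega$.
\end{proof}

\begin{lemma}\label{LemControl}
In every pure Nash equilibrium of $\mathcal{G}$, every inner spin $z$ with $h_z^*(\sigma)=0$ satisfies $\sigma_z=\sgn\lambda_z(\sigma)$.
\end{lemma}
\begin{proof}
Put $\phi=\sgn\lambda_z(\sigma)$, $f_1=f[t_0-\eta,t_0]$, and $f_2=f[t_0,t_0+\eta]$. Then $0\le f_2\le f_1-\mu$.

For a vertex $i$ of the control tree of $z$, let its {\it input} be the sum of $\kappa(P_i,P_j)\sigma_j$ over its neighbors $j$ other than its parent. Let its {\it load} be the absolute value of its coupling with its parent. If the absolute input exceeds the load by more than $\tau$, then $\sigma_i$ is the sign of the input, by Lemma \ref{LemGame}(i). We apply this observation from the bottom of the tree to the top. All signs and bounds in the following list come from Lemma \ref{LemCoupling}.

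\begin{itemize}
 \item {\it Probes.} A probe for $v$ lies above $v$ in the lower window. Since $\rho\le t_0-\eta$, concavity shows that their coupling is at least $\eta f_1$. The coupling of the probe with its parent is $-\eta(f_1+f_2)/2$. The absolute input exceeds the load by at least $\mu\eta/2>\tau$, so the probe has sign $\sigma_v$.

 \item {\it Copies.} The absolute input is $\eta(f_1+f_2)/2\ge\mu\eta/2$. The load is at most $\frac32\varepsilon|\lambda_{z,v}|\le2\varepsilon\le\mu\eta/8$. Hence the copy has sign $-\sigma_v$.

 \item {\it Terms.} A term of length $\ell$ has coupling at least $g\ell$ with each of its two children, and its load is at most $\frac32g\ell$. Since $g\ell/2\ge\varepsilon\gamma/3>\tau$, the term has sign $-\sigma_v$.

 \item {\it Gates of level $1$.} The coupling with a term is negative if the term is at a low site, and positive if it is at a high site. Hence the input is within $6\tau$ of $\chi\varepsilon\lambda_z(\sigma)$, whose absolute value is at least $\varepsilon\gamma$. The load is at most $\frac32g\zeta_1\le\frac38\varepsilon\gamma$, and $\tau\le\varepsilon\gamma/40$. So the gate has sign $\chi\phi$.

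 \item {\it Drivers and higher gates.} Suppose that all gates of level $j$ in the tree have the same sign. A driver of level $j$ then has absolute input at least $2g\zeta_j$. Its load is at most $\frac32g\zeta_j$, because all slopes lie in $[0,3g]$. If $j<q$, a gate of level $j+1$ has absolute input at least $g\zeta_j=2g\zeta_{j+1}$ and load at most $\frac32g\zeta_{j+1}$. Both margins exceed $\tau$. A driver of level $j<q$ is coupled negatively with its children and positively with its parent. By induction, the gates of level $j$ have sign $(-1)^{j-1}\chi\phi$.
\end{itemize}

The top driver lies on $a_q$ below its children, so it is coupled positively with them and has sign $(-1)^{q-1}\chi\phi$. There are two cases.
\begin{itemize}
 \item Suppose that $z$ is a joint. The top driver has sign $-\phi$. It lies on $a_1$ above $z$, so their coupling is
 \[
  -\tfrac{\zeta_q}{2}\,f[t_0-\eta-\zeta_q,\ t_0-\eta]\le-\tfrac{\zeta_q}{2}f_1\le-\tfrac{\mu\zeta_q}{2}.
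 \]
 \item Suppose that $z$ is a link, of length $\ell'\ge\nu/8\ge8\eta$. The top driver has sign $\phi$. It lies on $a_r$, at vertical distance $t=t_0-\eta-\zeta_q-\ell'/2$ above the range of $z$. We have $t+\zeta_q\le t_0-\eta$ and $t+\ell'\ge t_0+\eta$. By Lemma \ref{LemCoupling}(ii) and concavity, the coupling is at least $\zeta_q(f_1-f_2)/2\ge\mu\zeta_q/2$.
\end{itemize}
In both cases the top driver contributes at least $\mu\zeta_q/2>3\tau$ to $\phi H_z(\sigma)$. Since $h_z^*(\sigma)=0$, the other two neighbors of $z$ and $\theta_z$ together contribute at most $3\tau$ in absolute value. Thus $\phi H_z(\sigma)>0$, and $\sigma_z=\phi$.
\end{proof}

\subsection{Hardness of Finding a Pure Nash Equilibrium}
\begin{proof}[Proof of Theorem \ref{ThmMain}]
By Lemma \ref{LemGame}, the game $\mathcal{G}$ has bounded degree, $O(n)$ players, and the strategy space $\{0,1\}^r\times Y$ with $|Y|=O(n)$.

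Consider a pure Nash equilibrium of $\mathcal{G}$. It is regular. Lemmas \ref{LemGame}(i) and \ref{LemError} give condition (a) of Lemma \ref{LemStable}, and Lemma \ref{LemControl} gives condition (b). Hence the signs of the original spins form a stable state of $\spin$. Part (i) now follows from Lemma \ref{LemBase}(i).

For part (ii), take $\spin$ and its initial state from Lemma \ref{LemBase}(ii). Extend this state to a proper state of $\spin^*$, and then arbitrarily to a regular profile. Consider any run of the best response dynamics from this profile. By Lemma \ref{LemGame}(ii), all profiles of the run are regular. Whenever a spin $i$ of $\spin^*$ flips, we have $\sigma_iH_i(\sigma)<0$, and so $\sigma_ih_i^*(\sigma)<\gamma$ by Lemma \ref{LemError}. By Lemma \ref{LemProper}, the state of $\spin^*$ stays proper, and every flip of an original spin is improving for $\spin$. The run ends at an equilibrium, where the state of $\spin$ is stable. Therefore it has $\Omega(3^n)$ steps.
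\end{proof}

For $k=2$ we have $r=1$, and the strategy space is $\{0,1\}\times Y$. Distances under the $\infty$-norm are rational, so in that case the problem also belongs to $\PLS$.

\begin{corollary}
For every fixed rational $1/2<\alpha<1$, finding a pure Nash equilibrium on an unweighted network of bounded degree is $\PLS$-complete on the $\infty$-product of a two-point space and a path metric. It is $\PLS$-hard when the strategies are rational points on two parallel lines in the Euclidean plane.
\end{corollary}

Together with the result of Ishizuka and Kamiyama, we obtain a dichotomy.

\begin{corollary}\label{CorDichotomy}
Fix a rational $1/2<\alpha<1$, a computable product norm on $\R^2$, and a finite metric space $\mathcal{M}_1$ with rational distances and at least two points. Consider discrete preference games on the product of $\mathcal{M}_1$ and a path metric given in the input. A pure Nash equilibrium can be found in polynomial time if the norm is $\|\cdot\|_1$, and the problem is $\PLS$-hard otherwise.
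\end{corollary}
\begin{proof}
For the $1$-norm, it suffices to solve the game on each factor \cite[Corollary 4.8.1]{IK22}. The game on the path is solved in \cite{LBNPD19}. On $\mathcal{M}_1$, the potential is $O(|V|^2)$ and is a multiple of a fixed rational, so the best response dynamics takes polynomial time.

For any other norm, scale $\mathcal{M}_1$ so that a closest pair of its points has distance one; scaling both factors equally does not change the equilibria. Identify this pair with $\{0,1\}$, and use the game $\mathcal{G}$ with the larger strategy space $\mathcal{M}_1\times Y$. The additional strategies matter only in Eq.\ (\ref{EqFar}). That inequality still holds, because every point of $\mathcal{M}_1$ is at distance at least one from one of the two chosen points.
\end{proof}

\begin{remark}
Three features of Theorem \ref{ThmMain} cannot be removed. First, if $\alpha\le1/2$, then it is an equilibrium for all non-isolated players to play one common strategy and for isolated players to play their preferred strategies \cite{LBNPD19}. Second, the proof gives $\Delta=O(1/(1-\alpha))$ for a fixed norm, and this order is optimal. Indeed, if all degrees are at most $\alpha/(1-\alpha)$, then the profile of preferred strategies is an equilibrium by the triangle inequality. Third, one factor must be long. With a bounded number of strategies, $\Phi$ takes only polynomially many values, so every run of the best response dynamics has polynomial length.
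\end{remark}

\section{Conclusion}
We have determined which computable product norms keep products of paths tractable, for a fixed rational $1/2<\alpha<1$. The $1$-norm does, and every other one leads to $\PLS$-hardness and to exponentially long best response dynamics. With two factors, adding a single binary coordinate to a path is enough.

Our long path has edge lengths that differ by exponential factors. Under the $\infty$-norm, games on the grid $[m]\times[m]$ with $m$ in unary are easy, because the distances are small integers. This argument does not apply to the Euclidean norm, and we do not know whether finding an exact equilibrium is hard on that grid.

We have also made no attempt to control the players' network beyond bounding its degree. It would be interesting to know whether the problem remains hard on the product of a two-point space and a path when the network is planar.

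\end{document}
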